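# Probabilistic Partial Design with Noisy Wires: A NEXPTIME–PSPACE Threshold for Approximating Balanced Designs of Bounded Fan-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

The *probabilistic partial design problem* asks how well an unreliable circuit can meet its specification when its black boxes are implemented optimally. Lee and Jiang proved it NEXPTIME-complete, but their hard instances need no unreliable component. We study how much noise this lower bound tolerates. Suppose that fan-out is at most $d\ge2$ and that every wire flips its signal independently with probability $\varepsilon\in(0,1/2)$, where $d$ and $\varepsilon$ are fixed. Call a design *balanced* if all wires join consecutive levels.

If $d(1-2\varepsilon)^2>1$, approximating the optimum within some additive constant is NEXPTIME-hard, already for balanced designs with two black boxes and a finite gate library. If $d(1-2\varepsilon)^2<1$, balanced designs with any fixed number of black boxes can be approximated within any fixed additive error in polynomial space, whatever their gates. Thus, unless PSPACE = NEXPTIME, hardness of approximation for these designs ends at the Kesten–Stigum bound. The algorithm rests on a hypercontractive inequality for noisy circuits of arbitrary depth and fan-in. It also covers unbalanced designs when $d(1-2\varepsilon)^2\le1/5$.

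## 1 Introduction

Dependency quantifiers describe components that must cooperate while seeing different signals. In circuit design, these components are the black boxes of an unfinished implementation. Deciding whether the boxes can be completed correctly is equivalent to solving a dependency quantified Boolean formula (DQBF), and is NEXPTIME-complete (Gitina et al. 2013). Lee and Jiang (2021) introduced the stochastic counterpart of DQBF, named DSSAT, and used it to prove the same complexity for probabilistic partial designs. Later work developed DSSAT solving (Cheng and Jiang 2023) and refined the complexity of DQBF by the number of existential variables and the form of the matrix (Fung and Tan 2023; Cheng et al. 2025).

The reduction of Lee and Jiang places all randomness in the primary inputs and evaluates the matrix with error-free gates. For such circuits, multi-prover proof systems also give hardness of approximation (Babai, Fortnow, and Lund 1991), even with two black boxes (Håstad 2001; Cleve et al. 2004). Probabilistic design, however, is meant for technologies in which no signal is reliable. We ask how far the lower bound extends to that setting.

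For balanced designs with fan-out $d$ and wire error rate $\varepsilon$, the answer depends on whether $d(1-2\varepsilon)^2$ exceeds one. This is the threshold for broadcasting a bit down a noisy tree (Kesten and Stigum 1966; Evans et al. 2000).

Our lower bound builds on reliable computation with bundles of wires (von Neumann 1956), restoration by expanders (Pippenger 1985; Makur, Mossel, and Polyanskiy 2020), and agreement through a common coin (Rabin 1983). Reliability alone is insufficient here. A black box has unlimited computing power, and may infer the circuit's secrets from the errors it observes. We therefore prove that the errors can be made to forget the computation.

Our upper bound builds on the decay of information in noisy networks (Evans and Schulman 1999), in the percolation form of Polyanskiy and Wu (2017). Their bounds concern a change of distribution at a source. We allow changes on all wires at once and deduce hypercontractivity. Related log-Sobolev inequalities are known for trees (Martinelli, Sinclair, and Weitz 2004). Exploiting a small number of large eigenvalues is familiar from unique games (Arora, Barak, and Steurer 2010; Barak et al. 2012). A result of similar spirit, for noisy entanglement in nonlocal games, is due to Qin and Yao (2021).

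Our results are the following.

- The exact problem stays NEXPTIME-complete at every error rate below $1/2$ (Section 3).
- Approximation is NEXPTIME-hard when $d(1-2\varepsilon)^2>1$ (Section 4).
- For balanced designs with $d(1-2\varepsilon)^2<1$, and all designs with $d(1-2\varepsilon)^2\le1/5$:
  - the inputs of every black box satisfy a hypercontractive inequality (Section 5);
  - approximation takes polynomial space for a fixed accuracy and number of boxes (Section 6).

## 2 Preliminaries

Boolean values are written $\pm1$. We set $\operatorname{sgn}0=1$.

### 2.1 Probabilistic Partial Design

A *partial design* is a directed acyclic graph of primary inputs, gates, black boxes, and primary outputs. Its edges are *wires*, and parallel wires are allowed. Each gate has a specified Boolean function. A black box has one output bit and may be assigned any function of its incoming wires. A primary output has one incoming wire.

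In a *probabilistic* partial design, the primary inputs are independent bits with given rational probabilities, and gates err independently at given rates. A *specification* is an error-free circuit on the primary inputs. The *value* of the design is the maximum, over all black box functions, of the probability that all primary outputs agree with the specification. Comparing the value with a threshold is in NEXPTIME, by guessing truth tables.

### 2.2 XOR Games

We use the characterization of NEXPTIME by two-prover XOR proof systems (Håstad 2001; see Cleve et al. 2004). There are constants $0<s<c\le1$ for which the following problem is NEXPTIME-hard. Given Boolean circuits $Q_1,Q_2,V$ on a common uniform input $r$, where $V$ has one output, distinguish $\beta\ge c$ from $\beta\le s$, where

$$\beta=\max_{f,g}\ \mathbb E_r\big[V(r)\,f(Q_1(r))\,g(Q_2(r))\big].\tag{1}$$

By bilinearity, the maximum is the same for $\pm1$-valued and $[-1,1]$-valued functions.

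### 2.3 Expanders

There is an odd constant $K$ such that, for every square $m$, one can construct in polynomial time a $K$-regular multigraph on $m$ vertices whose nontrivial normalized eigenvalues have absolute value at most $10^{-3}$. It suffices to add a loop at each vertex of the Margulis–Gabber–Galil graph and take a fixed power (Hoory, Linial, and Wigderson 2006, Section 8).

Let $z\in\mathbb R^m$ have mean $\bar z$, and let $z'_i$ be its mean over the neighbors of $i$, counted with multiplicity. Then $\sum_i(z_i'-\bar z)^2\le10^{-6}\sum_iz_i^2$. This has two consequences.

- **(E1)** If $z\in[-1,1]^m$, at most $m/2500$ vertices have $|z_i'-\bar z|>1/20$.
- **(E2)** If $|H|\le m/8$, at most $|H|/2$ vertices have $K/4$ or more neighbors in $H$.

### 2.4 Relative Entropy

We write $D(\nu\|\mu)$ for relative entropy in nats. Conditional relative entropies are averaged under $\nu$. We use the chain rule, convexity, data processing, Pinsker's inequality, and the variational inequality

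$$\mathbb E_\nu F-D(\nu\|\mu)\le\ln\mathbb E_\mu e^F.\tag{2}$$

If the channel $N$ flips one bit with probability $\varepsilon$, then (Ahlswede and Gács 1976)

$$D(\nu N\|\mu N)\le(1-2\varepsilon)^2D(\nu\|\mu).\tag{3}$$

## 3 Noisy Design Formulation

Fix an integer $d\ge2$ and a rational $\varepsilon\in(0,1/2)$, and put $\rho=1-2\varepsilon$. All implicit constants may depend on $d$ and $\varepsilon$.

A *$(d,\varepsilon)$-design* is a partial design in which every vertex has at most $d$ outgoing wires, and every wire independently negates its signal with probability $\varepsilon$. There are no other errors. Placing an erroneous buffer on each wire makes it a probabilistic partial design as in Section 2.1. In particular, black boxes read noisy signals.

Fan-in is unrestricted, and gate functions are described by Boolean circuits. The specification is exempt from the noise and the fan-out limit. A design is *balanced* if its vertices have integer levels and every wire goes from one level to the next.

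We first show that noise does not simplify the exact problem.

**Theorem 1.** *Deciding whether a balanced $(d,\varepsilon)$-design with two black boxes has value at least a given rational is NEXPTIME-complete.*

*Proof.* Membership was noted above. For hardness, take an XOR game whose two questions have total length $j$. The primary inputs are fair strings $r,x_1,x_2$, a fair bit $t$, and strings $e_1,e_2$ whose entries are $-1$ with probability $\varepsilon$. Both $x_i$ and $e_i$ have the length of $Q_i(r)$. Box $i$ reads $x_i$, and one gate sends the product of the two answers to the output.

Let $\chi$ be the product of all entries of $e_1,e_2$. The specification is $\chi V(r)$ if the entrywise product $x_ie_i$ equals $Q_i(r)$ for both $i$. Otherwise it is $t$.

If $e,z$ are independent signs that equal $-1$ with probability $\varepsilon$, then $\mathbb E[e\,\varphi(qez)]=\rho\,\varphi(q)$ for every function $\varphi$ of a bit $q$. Apply this to each box input, with $z$ the wire noise. For box functions $f,g$, the correlation between output and specification is

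$$2^{-j}\rho^{j+3}\,\mathbb E_r[V(r)f(Q_1(r))g(Q_2(r))].$$

The value is therefore $(1+2^{-j}\rho^{j+3}\beta)/2$. ∎

The gap in this reduction is exponentially small. The rest of the paper concerns additive approximation.

## 4 Complexity below the Noise Threshold

In this section $d\rho^2>1$. We build components that compute reliably, generate random bits, and hide their history. We then assemble them into the verifier of an XOR game.

Choose constants $\xi\in(0,1/4)$ and $\gamma>0$ with

$$(1-4\xi)c>s,\qquad \gamma\le8^{-200K},\qquad 8K^2(2\gamma)^{1/(4K+4)}\le\xi.\tag{4}$$

### 4.1 Cells and Bundles

For a depth $\ell$, let $b$ be the largest odd integer with $6Kb\le d^\ell$. A *cell* is a group of $b$ vertices on one level. Its *mean* is the average of their values.

Each vertex of a cell drives its own $d$-ary tree of wires of depth $\ell$, with buffers as internal vertices. Unused branches are deleted. A *reading* of the cell consists of one final wire from each of the $b$ trees, so a cell can supply $d^\ell$ disjoint readings. The sum of a reading, divided by $b\rho^\ell$, is an unbiased estimate of the mean.

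Call a cell *faulty* if one of these estimates is wrong by more than $1/20$. Given the cell's values, the $b$ wires in a reading are independent. Hoeffding's inequality bounds the probability of a fault by

$$2d^\ell\exp(-b\rho^{2\ell}/800).$$

Since $b\rho^{2\ell}=\Theta((d\rho^2)^\ell)$, we can fix a constant $\ell$ for which this is at most $\gamma$. Given all values up to a level, the cells on that level are faulty independently.

A *bundle* consists of $m$ cells on one level, indexed by the vertices of the expander. Its mean is the average of its cell means. It *carries* a bit $\sigma$ if all but at most $m/32$ of its cells are unanimously $\sigma$. In that case $\sigma$ times its mean is at least $15/16$.

A bundle is *overloaded* if more than $m/(200K)$ of its cells are faulty. Whatever its values, this has probability at most $2^m\gamma^{m/(200K)}\le4^{-m}$.

For bundles $A_1,A_2,A_3$ on one level, not necessarily distinct, define the bundle $\operatorname{MAJ}(A_1,A_2,A_3)$ as follows. Each gate of cell $i$ receives one reading from each of the $K$ neighbors of $i$ in each argument. It outputs the majority of these $3Kb$ wires. An argument position uses $Kb$ readings per cell, so a bundle can fill six positions.

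**Lemma 1.** *If no argument is overloaded, and $\sigma$ times the sum of their three means is at least $1/2$, then $\operatorname{MAJ}(A_1,A_2,A_3)$ carries $\sigma$.*

*Proof.* At most $3m/200$ cells have a faulty neighbor in some argument. At most $3m/2500$ are exceptional in (E1) for some argument. Together these are fewer than $m/32$. In every other cell, each gate's input sum, divided by $Kb\rho^\ell$, is within $3/10$ of the sum of the three means. ∎

In particular, without overloads, two arguments carrying $\sigma$ force the result to carry $\sigma$, whatever the third argument is.

### 4.2 Generating Random Bits

**Lemma 2.** *There is a balanced circuit of size $2^{O(m)}$, with fair primary inputs, whose last bundle carries a bit except with probability $O(m2^{-m})$. The two bits are equally likely.*

*Proof.* First construct a weak coin. Take a binary tree of cells of depth $\lceil\log_2m\rceil$. Its root consists of $b$ fair inputs, and each gate of another cell takes the majority of one reading of its parent. Let $m$ of the leaves form a bundle. There are fewer than $2m$ internal cells. Hence, for either sign, the whole bundle equals that sign with probability at least $2^{-b}(1-\gamma)^{2m}\ge2^{-b-m}$.

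Let $B_0$ consist of fair inputs. For $R=m2^{b+m}$ rounds, put $B_{i+1}=\operatorname{MAJ}(B_i,B_i,C_i)$, where $C_i$ is a fresh weak coin on the level of $B_i$.

Except with probability $e^{-m}$, some $C_i$ unanimously equals the sign of the mean of $B_i$. Except with probability $2R4^{-m}$, no bundle is overloaded. When both events hold, Lemma 1 shows that $B_{i+1}$ and all later bundles carry that sign.

Negating all primary inputs negates every signal. The two outcomes are therefore equally likely. ∎

### 4.3 Removing Side Information

A *cleaning chain* is a sequence $B_0,\dots,B_T$ with $T=4m$ and $B_{t+1}=\operatorname{MAJ}(B_t,B_t,B_t)$. Its *ideal run* for $\sigma$ starts with every vertex of $B_0$ equal to $\sigma$.

**Lemma 3.** *Start a cleaning chain in any state carrying $\sigma$. With the same wire noise, this run and the ideal run give identical values to $B_T$, except with probability $O(m4^{-m})$. In the ideal run, any given gate of $B_T$ has expectation $\tau\sigma$, where $\tau$ does not depend on $\sigma$ and $\tau\ge1-4\xi-O(m4^{-m})$.*

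*Proof.* In this proof, call a cell faulty if it is faulty in either run. Cells of $B_T$ are never faulty. Conditioning level by level, any fixed set of $j$ cells is entirely faulty with probability at most $(2\gamma)^j$.

*Mark* a cell if it is faulty, or if it fails to be unanimously $\sigma$ in either run. Except with probability $2T4^{-m}$, neither run has an overload. We argue on that event. All bundles then carry $\sigma$ in both runs, so each has at most $m/8$ marked cells.

Join each cell to its expander neighbors in the adjacent bundles. This graph has degree at most $2K$. Let $H$ be a connected component of the marked cells, and let $F$ be its set of faulty cells. Write $H_t,F_t$ for their parts in $B_t$.

Suppose a cell of $B_{t+1}$ has no faulty neighbor in $B_t$ and fewer than $K/4$ marked neighbors there. Then $\sigma$ times the average estimate received by any of its gates exceeds $1/2-1/20$. The cell is thus unanimously $\sigma$ in both runs. By (E2),

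$$|H_{t+1}|\le|F_{t+1}|+K|F_t|+|H_t|/2.$$

Summing over $t$ gives $|H|\le2|H_0|+2(K+1)|F|$. If $H$ meets $B_T$, then either $H_0$ is empty or $|H|>4m\ge4|H_0|$. In both cases,

$$|F|\ge|H|/(4K+4).\tag{5}$$

At most $(2K)^{2j}$ connected sets of size $j$ contain a given cell, and each has $2^j$ subsets. By (4), the unconditional probability that one of these connected sets satisfies (5) is at most $\xi^j$.

If the runs differ in a cell of $B_{t+1}$, they differ in a neighboring cell of $B_t$. Cells where they differ are marked. A difference in $B_T$ therefore yields a component of size greater than $4m$. This has probability at most $m\sum_{j>4m}\xi^j$, which proves the first claim.

A given cell of $B_T$ is marked with probability at most $\sum_{j\ge1}\xi^j+2T4^{-m}\le2\xi+2T4^{-m}$. This gives the bound on $\tau$. Independence of $\sigma$ follows by negating all signals. ∎

### 4.4 The Reduction

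**Theorem 2.** *Let $d(1-2\varepsilon)^2>1$. There are a finite gate library and constants $p_0<p_1$ for which it is NEXPTIME-hard to distinguish value at least $p_1$ from value at most $p_0$. This holds for balanced $(d,\varepsilon)$-designs over that library with two black boxes, fair inputs, one output, and a constant specification.*

*For every $\delta\in(0,1/2-\varepsilon)$, one can take $p_0=\varepsilon+\delta$ and $p_1=1-\varepsilon-\delta$, using a finite library and a constant number of boxes that depend on $\delta$.*

*Proof.* Given an XOR game, compute $Q_1,Q_2,V$ by one layered circuit of constants and possibly negated three-input majority gates. By inserting copying gates $\operatorname{MAJ}(x,x,x)$, we may assume that each signal fills at most six argument positions, and that each output bit has its own gate in the last layer. Let $u$ be the resulting size, padded to be sufficiently large. Let $m$ be the least square with $m\ge2\log_2u$.

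Replace each input by an independent copy of the circuit in Lemma 2. Replace each constant by a bundle of constant gates, and each majority gate by its bundle version, negating the gate outputs where needed. Append a cleaning chain to every output bundle.

Box $i$ receives one wire from every gate in the last bundles of the chains for $Q_i$. One gate at the end of the chain for $V$ drives a buffer. A final gate multiplies the signals from this buffer and the two boxes, and drives the primary output. The specification is $+1$. This design is balanced, uses finitely many gate types, and can be constructed in polynomial time.

Let $r_i$ be the bit carried by the $i$th input bundle, or a fresh fair bit if it carries none. By Lemma 2, $r$ is uniform. Define the *ideal design* by overwriting the first bundle of every cleaning chain with the correct bit of $Q_1(r)$, $Q_2(r)$, or $V(r)$. By Lemmas 1–3, the real and ideal outputs differ with probability $O(um2^{-m})=o(1)$, uniformly over all box functions.

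In the ideal design, the chains are independent given $r$, and the law of each depends only on its own bit. The conditional means of the box outputs thus have the form $\bar f(Q_1(r))$ and $\bar g(Q_2(r))$, with values in $[-1,1]$. Five more wires contribute noise, so the output has expectation

$$\rho^5\tau\,\mathbb E_r\big[V(r)\bar f(Q_1(r))\bar g(Q_2(r))\big].$$

If $\beta\le s$, the real design therefore has value at most $(1+\rho^5s)/2+o(1)$.

If $\beta\ge c$, let the boxes decode each question bit by majority and then apply the optimal functions in (1). Our choice of $\ell$ implies $b\rho^2>500$. By Hoeffding's inequality, a carried bit is decoded incorrectly with probability at most $2^{-m}$. The value is at least $(1+\rho^5(1-4\xi)c)/2-o(1)$. By (4), the two cases have a constant gap.

For the last claim, feed the output wires of a constant number of disjoint copies into one gate. It tests whether the fraction of $+1$ signals exceeds the midpoint of the gap. The copies are independent for every choice of box functions. With enough copies, the gate outputs $+1$ with probability at most $\delta$ in the negative case, and with probability at least $1-\delta$ for suitable boxes in the positive case. Its output wire adds error $\varepsilon$. ∎

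The last gap is the largest possible, since every design with one output has value in $[\varepsilon,1-\varepsilon]$.

## 5 Hypercontractivity above the Noise Threshold

Call a $(d,\varepsilon)$-design *subcritical* if it is balanced and $d\rho^2<1$, or if $d\rho^2\le1/5$. We begin with a version of (3) that permits the channel itself to change.

**Lemma 4.** *For $\alpha>0$, put $\eta=(1+\alpha)\rho^2$ and $C=1+\alpha^{-1}(1-\rho^2)^{-2}$. Let $\nu\ll\mu$ be laws of two bits $(U,Z)$, where $\mu_{Z|U}=N$. Then*

$$D(\nu_Z\|\mu_Z)\le\eta\,D(\nu_U\|\mu_U)+C\,D(\nu_{Z|U}\|N).$$

*Proof.* Let $x,y,z$ be the probabilities of $+1$ under $\nu_Z$, $\nu_UN$, and $\mu_Z$. Then $y,z\in[\varepsilon,1-\varepsilon]$. Put $D_1=D(\nu_Z\|\nu_UN)$ and $D_2=D(\nu_UN\|\mu_Z)$. Expanding the definitions gives

$$D(\nu_Z\|\mu_Z)=D_1+D_2+(x-y)\Big(\ln\frac y{1-y}-\ln\frac z{1-z}\Big).$$

By the mean value theorem and Pinsker's inequality, the last term is at most

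$$\frac{|x-y|\,|y-z|}{\varepsilon(1-\varepsilon)}\le\frac{2\sqrt{D_1D_2}}{1-\rho^2}\le\alpha D_2+(C-1)D_1.$$

Convexity gives $D_1\le D(\nu_{Z|U}\|N)$, and (3) bounds $D_2$. ∎

Now fix functions for all boxes, and fix a vertex $v$. An *item* is a primary input or the signal delivered by a wire. A wire is *owned* by the vertex it enters, and a primary input by itself. The value of a vertex is a function of the items it owns. Let $Y$ be the items owned by $v$, and let $W$ be those owned by its proper ancestors. Norms are taken under their true law $\mu$.

**Theorem 3.** *There is $q=q(d,\varepsilon)>2$ such that, in every subcritical design, for all box functions, all vertices $v$, and all real functions $f$,*

$$\big\|\mathbb E[f(Y)\mid W]\big\|_q\le\|f(Y)\|_2 .$$

*Proof.* Take any law $\nu\ll\mu$ of $(W,Y)$. For a set $S$ of items, abbreviate $D(\nu_S\|\mu_S)$ to $D(S)$. We will find $a=a(d,\varepsilon)\in(0,1)$ such that

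$$D(Y)\le2\big(D(W,Y)-D(W)\big)+(1-a)D(W).\tag{6}$$

Choose $\alpha$ in Lemma 4 so that $\lambda=d\eta<1$. Order the items according to a topological order of their owners. Let $\kappa(e)$ be the conditional relative entropy of item $e$ given all earlier items.

*Removing one item.* Let $e$ be the last item of a set $S$, and put $S'=S\setminus\{e\}$. If $e$ is a primary input, it is independent of earlier items under $\mu$. The chain rule and convexity give $D(S)\le D(S')+\kappa(e)$.

Suppose instead that $e$ is a wire. Let $U$ be the value of the vertex it leaves, and let $O_e$ be the items owned by that vertex. Under $\mu$, the law of $e$ given $(S',U)$ is $N(\cdot\mid U)$. Apply Lemma 4 conditionally on $S'$. Its last relative entropy averages to at most $\kappa(e)$ by convexity, because $(S',U)$ is a function of earlier items. As $U$ is a function of $O_e$, we obtain

$$D(S)\le(1-\eta)D(S')+\eta D(S'\cup O_e)+C\kappa(e).\tag{7}$$

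*Removing all items.* Start with $S=Y$ and visit the items in reverse order. If the current item $e$ lies in $S$, remove it and charge $C\kappa(e)$. If a removed item is a wire, add $O_e$ to $S$ with probability $\eta$. By the preceding inequalities, at every stage $D(Y)$ is at most $\mathbb E\,D(S)$ plus the expected charge so far.

Let *layer* $t$ consist of the items whose owner has shortest distance $t$ to $v$. An item in layer $t$ enters $S$ with probability at most $\lambda^t$. This follows by reverse topological induction. For $t\ge1$, its owner has at most $d$ outgoing wires that are items of $(W,Y)$, each in layer $t-1$ or higher. Each such wire that enters $S$ adds the item with probability $\eta$.

Let $\kappa_t$ be the sum of $\kappa(e)$ over layer $t$. Then $\kappa_0=D(W,Y)-D(W)$ and $\sum_{t\ge1}\kappa_t=D(W)$. Running the process to the end gives

$$D(Y)\le C\sum_{t\ge0}\lambda^t\kappa_t.\tag{8}$$

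*The case $d\rho^2\le1/5$.* Take $\alpha=1$. Since $\rho^2\le1/10$, we have $C<9/4$ and $C\lambda<9/10$. Averaging (8) with $D(Y)\le\sum_t\kappa_t$ proves (6) with $a=1/20$.

*The balanced case.* Here (8) may be useless for the first few layers, so we combine it with inequalities obtained by stopping early. Order the owners by level, and stop after visiting layers $0,\dots,L-1$. Then $S$ lies in layer $L$.

Under $\mu$, the items of layer $L$ are independent given the layers $t>L$. Adding those layers to $S$, and using the chain rule and convexity, gives $D(S)\le\sum_{t>L}\kappa_t+\sum_{e\in S}\kappa(e)$. Hence, for every $L\ge0$,

$$D(Y)\le C\sum_{t<L}\lambda^t\kappa_t+\lambda^L\kappa_L+\sum_{t>L}\kappa_t.\tag{9}$$

Choose $L_0$ with $C\lambda^t\le\lambda$ for all $t>L_0$, and put $\omega=(1-\lambda)/(4C)$. Let $w_0,\dots,w_{L_0+1}$ sum to one, with $w_L$ proportional to $\omega^L$. Then $\sum_{L>t}w_L\le2\omega w_t$. Give weight $w_L$ to (9) for each $L\le L_0$, and weight $w_{L_0+1}$ to (8). In the resulting inequality:

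- the coefficient of $\kappa_0$ is at most $1+2C\omega\le2$;
- for $1\le t\le L_0$, the coefficient of $\kappa_t$ is at most $1-(1-\lambda)w_t+2C\omega w_t=1-(1-\lambda)w_t/2$;
- for $t>L_0$, it is at most $1-(1-\lambda)w_{L_0+1}$.

This proves (6) with $a=(1-\lambda)w_{L_0+1}/2$.

*From entropy to norms.* We finish with a standard duality (Carlen and Cordero-Erausquin 2009). Put $p=2/(1+a)$. Inequality (6) reads $D(Y)/2+D(W)/p\le D(W,Y)$. For positive $f(Y)$ and $g(W)$, take $\nu$ proportional to $fg\mu$. By (2),

$$\begin{aligned}\ln\mathbb E_\mu[fg]&=\mathbb E_\nu\ln f+\mathbb E_\nu\ln g-D(W,Y)\\&\le\big(\mathbb E_\nu\ln f-D(Y)/2\big)+\big(\mathbb E_\nu\ln g-D(W)/p\big)\\&\le\ln\|f\|_2+\ln\|g\|_p.\end{aligned}$$

Taking limits and absolute values gives $|\mathbb E[fg]|\le\|f\|_2\|g\|_p$ for all real $f,g$. The theorem follows with the conjugate exponent $q=2/(1-a)$. ∎

## 6 Application: Approximation in Polynomial Space

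We now show that the boxes of a subcritical design have nearly optimal implementations with short descriptions. Let $n\ge2$ be the length of the instance, and let $v$ be a box. Define

$$(Pg)(y)=\mathbb E[g(W)\mid Y=y],\qquad M=PP^*.$$

The Markov operator $M$ is self-adjoint, with spectrum in $[0,1]$. Its entries are

$$M(y,y')=\frac1{\mu(y)}\sum_w\mu(w)\,\mu(y\mid w)\,\mu(y'\mid w).\tag{10}$$

Theorem 3 bounds $P^*$, and $P$ contracts every $L^p$ norm, so $\|Mf\|_q\le\|f\|_2$. For $p\ge2$, Jensen's inequality gives $|Mf|^{p/2}\le M|f|^{p/2}$, and hence $\|Mf\|_{pq/2}\le\|f\|_p$. Iterating yields $\|M^tf\|_{2(q/2)^t}\le\|f\|_2$.

Every $y$ has probability at least $\varepsilon^n$. Take the least $t\ge1$ with $2(q/2)^t\ge n\log_2(1/\varepsilon)$. Then $t=O(\log n)$ and $\|M^tf\|_\infty\le2\|f\|_2$. The symmetric kernel $\Gamma(y,y')=M^t(y,y')/\mu(y')$ therefore satisfies

$$\|\Gamma(\cdot,y')\|_2\le2\quad\text{for all }y'.\tag{11}$$

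For an accuracy $\zeta\in(0,1/2]$, put $J=\lceil\zeta^{-2t-1}\rceil$ and $I=\lceil4J^2/\zeta^2\rceil$. Expanding the matrix power writes $\Gamma(y,y')$ as a sum of at most $2^{nt}$ terms. Define $\hat\Gamma$ by rounding each term down to a multiple of $2^{-nt}\zeta/J$. Then $|\Gamma-\hat\Gamma|\le\zeta/J$. Both kernels depend only on the part of the design upstream of $v$.

**Lemma 5.** *In a subcritical design with all box functions fixed, the function of $v$ can be replaced by one of the form*

$$y\mapsto\operatorname{sgn}\sum_{i=1}^Is_i\,\hat\Gamma(y,y_i),\qquad s_i\in\{-1,0,1\},\tag{12}$$

*while lowering the success probability by at most $6\zeta$.*

*Proof.* Let $Z$ comprise the primary inputs and the noise on all wires not entering $v$. If $v$ computes $f$, the indicator of success is $A(Z)+f(Y)\Delta(Z)$, where $A$ and $\Delta$ do not depend on $f$, and $|\Delta|\le1$. Given $W$, the variables $Y$ and $Z$ are independent. The success probability is thus a constant plus $\mathbb E[fh]$, where $h=Pg$ and $g=\mathbb E[\Delta\mid W]$. Both $g$ and $h$ have norm at most one.

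Put $\varphi=\sum_{j=0}^{J-1}(1-M^t)^jh$. Then $\|\varphi\|_1\le\|\varphi\|_2\le J$, and $h-M^t\varphi=(1-M^t)^JPg$. Since $PP^*=M$,

$$\|h-M^t\varphi\|_2\le\max_{0\le x\le1}\sqrt x\,(1-x^t)^J\le\zeta.$$

For the last inequality, the first factor suffices when $x\le\zeta^2$. Otherwise the second is at most $e^{-1/\zeta}\le\zeta$.

We next use Maurey's sampling argument. Draw $I$ independent pairs $(y_i,s_i)$, choosing $(y',\operatorname{sgn}\varphi(y'))$ with probability $\mu(y')|\varphi(y')|/J$, and setting $s_i=0$ with the remaining probability. The random function $Js_i\Gamma(\cdot,y_i)$ has mean $M^t\varphi$. By (11), its norm is at most $2J$. The expected squared distance between the sample average and $M^t\varphi$ is therefore at most $4J^2/I\le\zeta^2$.

For some sample, then, $\hat h=(J/I)\sum_is_i\hat\Gamma(\cdot,y_i)$ satisfies $\|h-\hat h\|_2\le3\zeta$. Pointwise, $|h|-h\operatorname{sgn}\hat h\le2|h-\hat h|$. Since $\mathbb E[fh]\le\mathbb E|h|$, the loss is at most $6\zeta$. ∎

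**Theorem 4.** *For $\delta\in(0,1)$, the value of a subcritical design of length $n$ with $k\ge1$ black boxes can be approximated within additive error $\delta$ in space $n^{O(\log(2k/\delta))}$. Gates may have any fan-in, and boxes may feed other boxes.*

*Proof.* Put $\zeta=1/\lceil6k/\delta\rceil$, so that $I=n^{O(\log(2k/\delta))}$. Start from optimal box functions and apply Lemma 5 to the boxes in topological order. A replacement does not alter the kernel of an earlier box. We obtain an implementation within $\delta$ of optimal that is described by $k$ lists of $I$ pairs.

The algorithm enumerates all such lists and returns the greatest success probability. Every choice of lists defines an implementation through (12), so the result never exceeds the value.

Storing the lists takes $O(knI)$ bits. To evaluate a box, compute the sum in (12) term by term. The probabilities $\mu(y)$ and the entries (10) are rationals of polynomial length. They are obtained by enumerating upstream inputs and noise patterns, with recursive calls to earlier boxes. The recursion has depth at most $k$, and each level uses space polynomial in $n$ and $\log I$. The success probability is computed by the same enumeration. ∎

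**Corollary 1.** *Assume PSPACE $\ne$ NEXPTIME, fix $k\ge2$, and suppose $d(1-2\varepsilon)^2\ne1$. Approximating balanced $(d,\varepsilon)$-designs with at most $k$ black boxes is NEXPTIME-hard for some constant additive error if and only if $d(1-2\varepsilon)^2>1$.*

### 6.1 Discussion

Under the same complexity assumption, two boxes are necessary in Theorem 2. With one box, the optimal function is $\operatorname{sgn}h$ from Lemma 5, and it can be evaluated exactly in polynomial space at any noise rate.

In the other direction, Theorem 4 gives space $n^{O(\log n)}$ for subcritical designs with arbitrarily many boxes and inverse-polynomial accuracy. It does not conflict with Theorem 1, whose gap is exponentially small.

**Example 1.** For fan-out two, the threshold is $\varepsilon=(1-1/\sqrt2)/2\approx0.1464$. At $\varepsilon=0.14$, it is NEXPTIME-hard to tell whether a balanced design with a fixed, sufficiently large number of boxes has value at least $0.85$ or at most $0.15$. At $\varepsilon=0.15$, the value of every balanced design with that number of boxes can be found to any fixed accuracy in polynomial space.

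## 7 Conclusions and Future Work

We strengthened the NEXPTIME lower bound for probabilistic partial design to constant-gap approximation with noise on every wire, whenever $d(1-2\varepsilon)^2>1$. For balanced designs with a fixed number of boxes, it cannot be extended to $d(1-2\varepsilon)^2<1$ unless PSPACE = NEXPTIME.

The critical case $d(1-2\varepsilon)^2=1$ remains open, as do unbalanced designs with $1/5<d(1-2\varepsilon)^2<1$. We also do not know whether the implementations in Lemma 5 can be replaced by polynomial-size circuits.
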